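# Convergence of the SQP method for quasilinear parabolic optimal control problems with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential quadratic programming (SQP) method for box-constrained, Tikhonov-regularized tracking problems governed by $\partial_t y-\operatorname{div}(a(t,x,y)\nabla y)=Bu$ with mixed boundary conditions. The domain is Gröger regular with volume preserving charts and has arbitrary dimension $d\ge2$. The matrix $a$ is bounded, uniformly elliptic and locally of class $C^{2,1}$ in $y$, but only measurable in $(t,x)$. Initial value and desired state satisfy Morrey conditions. At a local minimizer with $L^2$-quadratic growth, the method with $L^2$-localized subproblems converges from a Sobolev–Morrey neighbourhood of the optimal state and adjoint state. Convergence is q-quadratic for distributed controls, Neumann boundary controls, and time-dependent controls acting through sufficiently integrable functions. For more singular actuators in $W_D^{-1,q}$, $q>d$, it is superlinear with an explicit order. Neither $W^{1,q}$-regularity of the elliptic operator nor strict complementarity is assumed.

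**Keywords** Optimal control · Quasilinear parabolic equation · Sequential quadratic programming · Measurable coefficients · Morrey spaces

**Mathematics Subject Classification** 35K59 · 35R05 · 49K20 · 49M15 · 90C55

## 1 Overview

The analysis of quasilinear parabolic control problems usually rests on high integrability of the gradient of the state. Bonifacius and Neitzel (2018) assume that the elliptic part is an isomorphism $W_D^{1,q}\to W_D^{-1,q}$ for some $q$ above the space dimension, and Casas and Chrysafinos (2018) work with smooth domains and $W^2$-regular states. For discontinuous coefficients in three dimensions such regularity can fail, even for optimal states, see Meyers (1963) and Sect. 8.

Local convergence of SQP methods in function space is known for semilinear parabolic equations (Goldberg and Tröltzsch 1998; Tröltzsch 1999) and for the Navier–Stokes system (Wachsmuth 2007). Casas and Mateos proved quadratic convergence under no-gap second order conditions combined with strict complementarity. They did so for an abstract control-reduced method (2025a) and for the Lagrange–Newton method in bilinear control of semilinear equations (2025b).

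The result closest to ours is Theorem 6.15 of Hoppe and Neitzel (2021). It concerns $d\in\{2,3\}$, coefficients $\xi(y)\mu(x)$ with symmetric $\mu$ satisfying the above isomorphism property, and purely time-dependent controls. Assuming coercivity of the Hessian on all directions that vanish on a strongly active set, it gives superlinear convergence with subproblems restricted to an $L^2$-ball around the solution. Our main result, Theorem 6.1, treats the same iteration and goes further in three respects.

First, the isomorphism assumption is dropped and no substitute is needed. The dimension is arbitrary, and the coefficient is a general, possibly nonsymmetric matrix $a(t,x,y)$ that is only measurable in time and space. The convergence radius depends on $a$ only through pointwise bounds and the constants of the quadratic growth condition. To our knowledge, convergence of the SQP method has not been proven before for quasilinear equations of this generality.

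Second, distributed and Neumann boundary controls are covered. The distributed case was left open by Hoppe and Neitzel (2021, Remark 5.3).

Third, we obtain the quadratic rate and assume only quadratic growth, which is equivalent to the no-gap second order condition. The localizing ball may be centred at the current iterate.

There are two restrictions. The quadratic rate requires that $B^*$ preserves boundedness. This holds for the usual controls, but not for every actuator admitted by Hoppe and Neitzel. For the remaining ones we prove superlinear convergence with an explicit order. Further, our norms differ from theirs, because their spaces are not available under our assumptions. We make no statement about convergence in those spaces.

The main obstacle is that the adjoint equation contains a product of $\nabla y$ and $\nabla p$, while the Hessian contains terms like $v\nabla v\cdot\nabla p$ that must be bounded by the $L^2$-norm of a control. Both can be handled once the gradients lie in a parabolic Morrey space, and the De Giorgi–Nash–Moser theorem provides this for measurable coefficients. The use of Sobolev–Morrey spaces for differential calculus with nonsmooth parabolic equations is due to Griepentrog (2007) and Griepentrog and Recke (2010). Proposition 7.2 below is a variant of Griepentrog's regularity theorem, and Lemma 4.1 is a parabolic trace inequality of the type of Adams (1971). We prove both in the form required for the adjoint equation. Working with growth of the subproblems instead of strong regularity follows the finite-dimensional analysis of Bonnans (1994).

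Sections 2 and 3 introduce the problem and the method, and Sect. 4 collects auxiliary results. One SQP step is analysed in Sect. 5, and convergence is proven in Sect. 6. The proof of the linear regularity theorem is postponed to Sect. 7. Section 8 contains two examples.

**Notation** Let $I=(0,T)$ and $Q=I\times\Omega$. By $W_D^{1,q}$ we denote the closure in $W^{1,q}(\Omega)$ of the smooth functions on $\mathbb R^d$ vanishing near $\Gamma_D$, and $W_D^{-1,q}:=(W_D^{1,q'})^*$. We set
$$V:=W_D^{1,2},\qquad \mathcal V:=L^2(I,V),\qquad W:=\mathcal V\cap H^1(I,V^*),\qquad W_0:=\{v\in W:v(0)=0\}.$$
For a function $g$ and a vector field $F$ on $Q$, the symbol $[g,F]$ stands for the functional $w\mapsto\int_Q(gw+F\cdot\nabla w)$. The $L^r$-norm on $Q$ or on the control domain is $\|\cdot\|_r$. The closed $L^2$-ball of controls with radius $\rho$ and centre $u$ is $\mathbb B_\rho(u)$.

## 2 Model problem and assumptions

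### 2.1 The model problem

We consider
$$\left\{\begin{aligned}&\min_{y,u}\ J(y,u):=\tfrac12\|y-y_d\|_2^2+\tfrac\gamma2\|u\|_2^2\quad\text{subject to } u\in U_{ad},\\ &\partial_ty-\operatorname{div}(a(y)\nabla y)=Bu,\qquad y(0)=y_{\rm in}.\end{aligned}\right.\tag{OCP}$$
Here $a(y)$ abbreviates $a(t,x,y(t,x))$. The equation is understood in $\mathcal V^*$, with $y\in W$.

### 2.2 Assumptions

**Assumption 2.1** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. Near each boundary point there is a volume preserving bi-Lipschitz chart in which $\Omega$ is given by $\{x_d>0\}$ and $\Gamma_N$ by one of the sets $\emptyset$, $\{x_d=0\}$, $\{x_d=0,\ x_1>0\}$.

This is Gröger regularity with volume preserving charts, as in Hoppe and Neitzel (2021), but without restriction on $d$.

**Assumption 2.2** The map $a:Q\times\mathbb R\to\mathbb R^{d\times d}$ is measurable in $(t,x)$ and twice differentiable in $y$. There are $a_\bullet,a^\bullet>0$ with
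$$a\,e\cdot e\ge a_\bullet|e|^2\quad(e\in\mathbb R^d),\qquad |a|\le a^\bullet.\tag{1}$$
For each $R>0$, the $y$-derivatives $a'$, $a''$ and the Lipschitz constant of $a''$ in $y$ are bounded on $Q\times[-R,R]$ by a number $L_R$.

For $\zeta=(t,x)\in Q$ and $r>0$ let $Q_r(\zeta):=\{(t',x')\in Q:|t'-t|<r^2,\ |x'-x|<r\}$. For $\beta\in(0,1)$ the Morrey spaces $N^\beta$ of functions and $M^\beta$ of vector fields are defined by the norms
$$\|g\|_{N^\beta}:=\sup_{\zeta,r}r^{-d-\beta}\|g\|_{L^1(Q_r(\zeta))},\qquad \|F\|_{M^\beta}:=\sup_{\zeta,r}r^{-d/2-\beta}\|F\|_{L^2(Q_r(\zeta))}.$$
Further, $Y^\beta$ consists of all $v\in\mathcal V$ with $\|v\|_{Y^\beta}:=\|v\|_\infty+\|\nabla v\|_{M^\beta}<\infty$. These Banach spaces decrease as $\beta$ increases. Hölder's inequality gives
$$\|F\cdot\tilde F\|_{N^\beta}\le\|F\|_{M^{\beta/2}}\|\tilde F\|_{M^{\beta/2}},\tag{2}$$
as well as
$$L^s(I,L^q)\hookrightarrow N^\beta\ \text{ if }\ \beta\le2-\tfrac2s-\tfrac dq,\qquad L^s(I,L^q)^d\hookrightarrow M^\beta\ \text{ if }\ \beta\le1-\tfrac2s-\tfrac dq.\tag{3}$$

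**Assumption 2.3** Let $\gamma>0$, let $\Lambda$ be a finite measure space, and let $U_{ad}=\{u\in L^2(\Lambda):u_a\le u\le u_b\}$ with $u_a\le u_b$ in $L^\infty(\Lambda)$. The linear operator $B:L^2(\Lambda)\to\mathcal V^*$ is bounded. It is also bounded from $L^s(\Lambda)$ to $L^s(I,W_D^{-1,q})$ for some $s,q\in(2,\infty)$ with $2/s+d/q<1$. For some $\beta_0\in(0,1)$ we have $y_d\in L^2(Q)\cap N^{\beta_0}$, and $y_{\rm in}$, viewed as a time-independent function, belongs to $Y^{\beta_0}$.

By (3), any $y_{\rm in}\in W_D^{1,q}$ and any square integrable $y_d\in L^\infty(I,L^{q/2})$ are admissible. For the quadratic rate we will use the additional condition
$$\|B^*w\|_\infty\le C_B\|w\|_\infty\qquad\text{for all }w\in\mathcal V\cap L^\infty(Q).\tag{B}$$

**Remark 2.4** Distributed controls on a measurable subset of $Q$ and Neumann controls on $I\times\Gamma_N$ satisfy Assumption 2.3 with $q=s>d+2$. They also satisfy (B), since $B^*$ is a restriction or a trace.

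Time-dependent controls $Bu=\sum_{i=1}^m u_i(t)b_i$ satisfy Assumption 2.3 for all $b_i\in W_D^{-1,q}$ with $q>d$. By Sobolev's embedding and trace theorems this includes $b_i\in L^r(\Omega)$ with $r>d/2$, and $b_i\in L^r(\Gamma_N)$ with $r>d-1$. In both cases (B) holds.

In particular, all data admitted by Hoppe and Neitzel (2021) for which $J$ is finite are admitted here. Their initial values lie in $W_D^{1,q}$ by their Theorem 7.1.

Lemma 7.1 will provide an exponent $\alpha_0\in(0,1)$ depending only on $\Omega,\Gamma_N,a_\bullet,a^\bullet$. We fix
$$0<\alpha<\min\{\alpha_0,\ \beta_0,\ 1-2/s-d/q\}$$
and write $N=N^\alpha$, $M=M^\alpha$, $Y=Y^\alpha$ and $X=Y\times Y$.

The *structural constants* are $\Omega,\Gamma_N,T,\gamma,q,s,\beta_0,\alpha,a_\bullet,a^\bullet,(L_R)_{R>0}$, the measure of $\Lambda$, and upper bounds for the norms of $B,u_a,u_b,y_d,y_{\rm in}$ in Assumption 2.3. Constants hidden in "$\lesssim$" depend only on these and on the Morrey exponent in use, unless stated otherwise. Assumptions 2.1–2.3 hold throughout.

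## 3 Optimality conditions and SQP method

For $y\in Y$ we introduce the flux $\Phi(y):=a(y)\nabla y$ and its pointwise derivatives
$$\Phi'(y)v=a(y)\nabla v+v\,a'(y)\nabla y,\qquad \Phi''(y)[v,w]=a'(y)(v\nabla w+w\nabla v)+vw\,a''(y)\nabla y.$$
Given a measurable matrix field $A$ satisfying (1) and $b\in M$, let
$$\mathcal L_{A,b}:W_0\to\mathcal V^*,\qquad \mathcal L_{A,b}v:=\partial_tv+[0,A\nabla v+vb].$$
The linearized state operator is $\mathcal L(y):=\mathcal L_{a(y),\,a'(y)\nabla y}$. For $z=(y,p)\in X$, the second derivative of the Lagrangian with respect to the state is
$$H(z)[v,w]:=\int_Qvw-\int_Q\Phi''(y)[v,w]\cdot\nabla p.$$
Section 4 shows that these objects, and those introduced below, are well defined.

### 3.1 First order necessary optimality conditions

For $u\in U_{ad}$ let $y(u)$ be the state and $j(u):=J(y(u),u)$. The adjoint state $p(u)\in\mathcal V$ is defined by transposition:
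$$\mathcal L(y(u))^*p(u)=[y(u)-y_d,0]\quad\text{in }W_0^*.\tag{AE}$$
Let $z(u):=(y(u),p(u))$. We fix $\bar u\in U_{ad}$ and write $\bar z=(\bar y,\bar p):=z(\bar u)$. For $h\in L^2(\Lambda)$ and $v=\mathcal L(\bar y)^{-1}Bh$ we set
$$j'(\bar u)h:=(\gamma\bar u+B^*\bar p,h)_{L^2},\qquad j''(\bar u)h^2:=\gamma\|h\|_2^2+H(\bar z)[v,v].$$
Proposition 4.5 justifies this notation. It also shows that a local minimizer satisfies
$$j'(\bar u)(u-\bar u)\ge0\quad\text{for all }u\in U_{ad}.\tag{FON}$$
Equivalently, $\bar u=\operatorname{Proj}_{U_{ad}}(-\gamma^{-1}B^*\bar p)$.

### 3.2 The SQP method

Given $z=(y,p)\in X$ and a closed convex set $U\subset U_{ad}$, the quadratic subproblem for $(y^+,u)\in W\times U$ reads
$$\left\{\begin{aligned}&\min\ J(y^+,u)-\tfrac12\int_Q\Phi''(y)[y^+-y,y^+-y]\cdot\nabla p,\\&\partial_ty^++[0,\Phi(y)+\Phi'(y)(y^+-y)]=Bu,\qquad y^+(0)=y_{\rm in}.\end{aligned}\right.\tag{QP($z,U$)}$$
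Its adjoint state $p^+\in\mathcal V$ is determined by
$$\langle\mathcal L(y)w,p^+\rangle=\int_Q(y^+-y_d)w-\int_Q\Phi''(y)[y^+-y,w]\cdot\nabla p\qquad\text{for all }w\in W_0.\tag{4}$$
The SQP method takes as $(y_{k+1},u_{k+1})$ any minimizer of QP($z_k,U_k$), where $z_k=(y_k,p_k)$, and as $p_{k+1}$ the associated adjoint state.

The subproblems may be nonconvex and have to be localized. For a radius $\rho>0$ we admit all closed convex sets $U$ with
$$U_{ad}\cap\mathbb B_{\rho/2}(\bar u)\subset U\subset U_{ad}\cap\mathbb B_{2\rho}(\bar u).\tag{5}$$
The choice $U_k=U_{ad}\cap\mathbb B_\rho(\bar u)$ gives the method of Hoppe and Neitzel (2021).

### 3.3 Second order sufficient conditions

**Assumption 3.1** There are $\eta,\epsilon>0$ such that
$$j(u)\ge j(\bar u)+\eta\|u-\bar u\|_2^2\qquad\text{for all }u\in U_{ad}\cap\mathbb B_\epsilon(\bar u).$$

Let $C_{\bar u}$ be the cone of all $h\in L^2(\Lambda)$ with $h\ge0$ where $\bar u=u_a$, $h\le0$ where $\bar u=u_b$, and $h=0$ where $\gamma\bar u+B^*\bar p\ne0$. By Lemma 5.1, Assumption 3.1 is equivalent to (FON) together with the no-gap condition
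$$j''(\bar u)h^2>0\qquad\text{for all }h\in C_{\bar u}\setminus\{0\}.\tag{SSC}$$
The condition of Hoppe and Neitzel (2021) requires coercivity on a subspace containing $C_{\bar u}$ and therefore implies (SSC).

## 4 Auxiliary results

### 4.1 The linearized equations

**Lemma 4.1** *For $\beta\in(0,1)$, $g\in N^\beta$, $w\in W$ and $R\in(0,1]$ we have*
$$\big\||g|^{1/2}w\big\|_2\lesssim\|g\|_{N^\beta}^{1/2}\big(R^{\beta/2}\|w\|_W+R^{\beta/2-1}\|w\|_2\big).$$
*The last term can be omitted if $g$ vanishes outside some $Q_R(\zeta)$.*

*Proof* Extend $w$ in time by even reflection and a cut-off. Then extend in space by an operator that is bounded both in $L^2$ and in $H^1$, obtained by reflection in the charts. The extension $\tilde w$ to $\mathbb R^{1+d}$ satisfies $\|\tilde w\|_{L^2}\lesssim\|w\|_2$ and
$$\|\tilde w\|_{L^\infty(\mathbb R,L^2)}\lesssim\|w\|_W,\qquad\|\tilde w(\cdot+\tau,\cdot+x)-\tilde w\|_{L^2}\lesssim(|\tau|^{1/2}+|x|)\|w\|_W.$$
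For the time shift we have used $\|\varphi\|_{L^2(\Omega)}^2\le\|\varphi\|_V\|\varphi\|_{V^*}$.

Let $w_i$ consist of the averages of $\tilde w$ over the cells of the dyadic grid with time step $4^{-i}$ and mesh size $2^{-i}$. The shift estimate gives $\|\tilde w-w_i\|_{L^2}\lesssim2^{-i}\|w\|_W$. Each cell has volume $2^{-i(d+2)}$, and the integral of $|g|$ over it is $\lesssim2^{-i(d+\beta)}\|g\|_{N^\beta}$. Hence every $\varphi$ that is constant on these cells satisfies
$$\big\||g|^{1/2}\varphi\big\|_2\lesssim2^{i(1-\beta/2)}\|g\|_{N^\beta}^{1/2}\|\varphi\|_{L^2}.$$
Choose $k$ with $2^{-k}\le R<2^{1-k}$ and apply this to $w_k$ and to $w_{i+1}-w_i$, $i\ge k$. Summation and Fatou's lemma prove the inequality.

If $g$ vanishes outside $Q_R(\zeta)$, only the values of $w_k$ on a time interval of length $\lesssim R^2$ enter. On such an interval the $L^2$-norm of $w_k$ is $\lesssim R\|w\|_W$. □

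By the Cauchy–Schwarz inequality it follows that
$$\int_Q|gw|\lesssim\|g\|_1^{1/2}\|g\|_{N^\beta}^{1/2}\|w\|_W.\tag{6}$$
Thus the functionals $[g,F]$ with $g\in N$, $F\in M$ form a subspace $\mathcal D$ of $W_0^*$. We equip it with the norm $\inf(\|g\|_N+\|F\|_M)$, the infimum being taken over all representations.

It is convenient to have one space containing both $W$ and $Y$. Let $S$ consist of all $v\in\mathcal V$ for which
$$\|v\|_S:=\|v\|_{\mathcal V}+\sup_{\|g\|_N\le1}\big\||g|^{1/2}v\big\|_2$$
is finite. Lemma 4.1 and (2) give
$$W\hookrightarrow S,\qquad Y\hookrightarrow S,\qquad\|vF\|_2\lesssim\|v\|_S\|F\|_M.\tag{7}$$

The following theorem is proven in Sect. 7.

**Theorem 4.2** *Let $A$ be measurable and satisfy (1), let $b\in M$, and set $\mathcal L=\mathcal L_{A,b}$.*

1. *$\mathcal L:W_0\to\mathcal V^*$ is an isomorphism, and $\|\mathcal L^{-1}f\|_W\lesssim\|f\|_{\mathcal V^*}$.*
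2. *$\|\mathcal L^{-1}(Bh+[0,F])\|_Y\lesssim\|h\|_s+\|F\|_M$ for $h\in L^s(\Lambda)$ and $F\in M$.*
3. *$\|(\mathcal L^*)^{-1}\ell\|_Y\lesssim\|\ell\|_{\mathcal D}$ for $\ell\in\mathcal D$.*

*The constants depend in addition only on an upper bound for $\|b\|_M$.*

### 4.2 Some properties of $\Phi''$

**Lemma 4.3** *Uniformly for $z=(y,p)$ and $\tilde z=(\tilde y,\tilde p)$ in a bounded subset of $X$, the following holds.*

1. *$\|\Phi''(y)[v,w]\|_2\lesssim\|v\|_Y\|w\|_S$ and $\|\Phi''(y)[v,w]\|_M\lesssim\|v\|_Y\|w\|_Y$.*
2. *$|H(z)[v,w]|\lesssim\|v\|_S\|w\|_S$ and $\|H(z)[v,\cdot]\|_{\mathcal D}\lesssim\|v\|_Y$. Both estimates hold for $H(z)-H(\tilde z)$ with the additional factor $\|z-\tilde z\|_X$.*
3. *The map $w\mapsto H(z)[w,w]$ is weakly sequentially continuous on $W$.*
4. *Theorem 4.2 applies to $\mathcal L(y)$, and $\|(\mathcal L(y)^{-1}-\mathcal L(\tilde y)^{-1})f\|_W\lesssim\|y-\tilde y\|_Y\|f\|_{\mathcal V^*}$.*

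*Proof* Statement 1 follows from (7) and the boundedness of $a'(y)$ and $a''(y)$. Next, we have
$$H(z)[v,w]=\int_Qc_0vw-c_1\cdot(v\nabla w+w\nabla v)$$
with $c_0=1-a''(y)\nabla y\cdot\nabla p$ and $c_1=a'(y)^T\nabla p$. By (2) and Assumption 2.2, the map $z\mapsto(c_0,c_1)\in N\times M$ is Lipschitz on bounded sets. Statement 2 now follows from (7), (2) and
$$H(z)[v,\cdot]=[c_0v-c_1\cdot\nabla v,\,-vc_1].$$

If $w_n\rightharpoonup0$ in $W$, then $\|w_n\|_2\to0$ by the Aubin–Lions lemma. Lemma 4.1 with arbitrarily small $R$ shows that $|c_0|^{1/2}w_n$ and $w_nc_1$ tend to zero in $L^2$. Hence $H(z)[w_n,w_n]\to0$, and statement 3 follows by bilinearity.

Finally, $a'(y)\nabla y$ is bounded in $M$. Statement 1 and the mean value formula give $\|(\mathcal L(y)-\mathcal L(\tilde y))w\|_{\mathcal V^*}\lesssim\|y-\tilde y\|_Y\|w\|_W$, which implies statement 4. □

### 4.3 The reduced functional

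Since $U_{ad}$ is bounded in $L^\infty(\Lambda)$, we have
$$\|u-\tilde u\|_s\lesssim\|u-\tilde u\|_2^{2/s}\qquad\text{for }u,\tilde u\in U_{ad}.\tag{8}$$

**Proposition 4.4** *For each $u\in U_{ad}$ the state equation has a unique solution in $W$. For $u,\tilde u\in U_{ad}$,*
$$\|z(u)\|_X\lesssim1,\qquad\|z(u)-z(\tilde u)\|_X\lesssim\|u-\tilde u\|_s,\qquad\|y(u)-y(\tilde u)\|_W\lesssim\|u-\tilde u\|_2.$$

*Proof* Freezing the argument of $a$ and solving the resulting linear equation defines a continuous map on $L^2(Q)$ whose range is bounded in $W$. Schauder's theorem yields a solution. Every solution satisfies
$$\mathcal L_{a(y),0}(y-y_{\rm in})=Bu-[0,a(y)\nabla y_{\rm in}].$$
So Theorem 4.2 (2) bounds $y$ in $Y$, and Theorem 4.2 (3) then bounds $p$ in $Y$.

Let $(y,p)$ and $(\tilde y,\tilde p)$ belong to $u$ and $\tilde u$, and set $e=y-\tilde y$. With $b=\int_0^1a'(\tilde y+\theta e)\,d\theta\,\nabla\tilde y$, which is bounded in $M$, we find
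$$\mathcal L_{a(y),b}\,e=B(u-\tilde u),\qquad\mathcal L(y)^*(p-\tilde p)=\int_0^1H(\tilde y+\theta e,\tilde p)[e,\cdot]\,d\theta.$$
Theorem 4.2 and Lemma 4.3 (2) give uniqueness and the Lipschitz estimates. □

**Proposition 4.5** *For $u\in U_{ad}$ and $h=u-\bar u$,*
$$\big|j(u)-j(\bar u)-j'(\bar u)h-\tfrac12j''(\bar u)h^2\big|\lesssim\|h\|_2^{2+2/s}.$$

*Proof* Let $e=y(u)-\bar y$. Then
$$\mathcal L(\bar y)e=Bh-[0,\mathcal R],\qquad\mathcal R=\int_0^1(1-\theta)\Phi''(\bar y+\theta e)[e,e]\,d\theta.$$
Testing with $\bar p$ and using (AE) yields
$$j(u)-j(\bar u)=j'(\bar u)h+\tfrac\gamma2\|h\|_2^2+\int_0^1(1-\theta)H(\bar y+\theta e,\bar p)[e,e]\,d\theta.$$
By Proposition 4.4, $\|e\|_Y\lesssim\|h\|_s$ and $\|e\|_W\lesssim\|h\|_2$. For $v=\mathcal L(\bar y)^{-1}Bh$, Lemma 4.3 (1) gives $\|e-v\|_W\lesssim\|\mathcal R\|_2\lesssim\|h\|_s\|h\|_2$. By Lemma 4.3 (2), the last integral therefore differs from $\frac12H(\bar z)[v,v]$ by $\lesssim\|h\|_s\|h\|_2^2$. Now use (8). □

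## 5 Stability of the quadratic problems

### 5.1 Growth of the quadratic model

**Lemma 5.1**

1. *Under Assumption 3.1 there is $\rho_0>0$, depending only on $\eta,\epsilon$ and the structural constants, such that*
$$j'(\bar u)h+\tfrac12j''(\bar u)h^2\ge\tfrac\eta2\|h\|_2^2\qquad\text{if }\bar u+h\in U_{ad}\cap\mathbb B_{2\rho_0}(\bar u).\tag{9}$$
2. *Assumption 3.1 holds if and only if (FON) and (SSC) hold. In this case there are $\eta_1,\rho_1>0$ such that*
$$j'(\bar u)h+j''(\bar u)h^2\ge\eta_1\|h\|_2^2\qquad\text{if }\bar u+h\in U_{ad}\cap\mathbb B_{2\rho_1}(\bar u).\tag{10}$$

*Proof* Statement 1 is immediate from Proposition 4.5, and (9) implies (FON). For $h\in C_{\bar u}$ let $h_n=\operatorname{Proj}_{U_{ad}}(\bar u+h/n)-\bar u$. Then $j'(\bar u)h_n=0$, and $nh_n\to h$ in $L^2$ by dominated convergence. Inserting $h_n$ into (9) gives (SSC).

Conversely, assume (FON) and (SSC), and let $\lambda\in\{\frac12,1\}$. We use the contradiction argument of Casas and Tröltzsch (2012). Suppose that there are $h_n\in U_{ad}-\bar u$ with $0<t_n:=\|h_n\|_2\to0$ such that $v_n=h_n/t_n$ satisfies
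$$t_n^{-1}j'(\bar u)v_n+\lambda j''(\bar u)v_n^2<1/n.$$
We may assume $v_n\rightharpoonup v$ in $L^2$. The first term is nonnegative and the second is bounded, so $j'(\bar u)v=0$. The limit $v$ inherits the sign conditions of $v_n$, and (FON) gives $(\gamma\bar u+B^*\bar p)v\ge0$ almost everywhere. Hence $v\in C_{\bar u}$. By Lemma 4.3 (3),
$$0\ge\lim_{n\to\infty}j''(\bar u)v_n^2=j''(\bar u)v^2+\gamma(1-\|v\|_2^2).$$
Since $\|v\|_2\le1$, the right-hand side is positive both for $v=0$ and for $v\neq0$, a contradiction. The case $\lambda=1$ proves (10). The case $\lambda=\frac12$ and Proposition 4.5 yield Assumption 3.1. □

### 5.2 One step of the method

For $z=(y,p)\in X$ we write
$$\delta:=\|z-\bar z\|_X,\qquad\omega:=\|y-\bar y\|_S,$$
so that $\omega\lesssim\delta$. Let $j_z$ be the reduced functional of the subproblem at $z$.

**Lemma 5.2** *Let $\delta\le1$, $u\in U_{ad}$ and $h=u-\bar u$. The state $y^+$ and the adjoint state $p^+$ of the subproblem at $z$ that belong to $u$ exist, are unique, and satisfy*
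$$\|y^+-\bar y\|_W+\|p^+-\bar p\|_{\mathcal V}\lesssim\|h\|_2+\delta\omega,\tag{11}$$
$$\|y^+-\bar y\|_Y+\|p^+-\bar p\|_Y\lesssim\|h\|_s+\delta^2.\tag{12}$$
*The quadratic functional $j_z$ is weakly lower semicontinuous on $L^2(\Lambda)$, its gradient at $u$ is $\gamma u+B^*p^+$, and*
$$|(j_z'(\bar u)-j'(\bar u))h|\lesssim\delta\omega\|h\|_2,\qquad|(j_z''-j''(\bar u))h^2|\lesssim\delta\|h\|_2^2.\tag{13}$$

*Proof* Let $e=\bar y-y$, $v=y^+-\bar y$ and $\pi=p^+-\bar p$. Subtracting the equations for $\bar y$ and $\bar p$, we see that the linearized state equation and (4) are equivalent to
$$\mathcal L(y)v=Bh+[0,\mathcal R],\qquad\mathcal L(y)^*\pi=H(z)[v,\cdot]+\ell,\tag{14}$$
where
$$\mathcal R=\int_0^1(1-\theta)\Phi''(y+\theta e)[e,e]\,d\theta,\qquad\ell=\int_0^1\big(H(z)-H(y+\theta e,\bar p)\big)[e,\cdot]\,d\theta.$$
Lemma 4.3 (1), (2) gives
$$\|\mathcal R\|_2+\|\ell\|_{W_0^*}\lesssim\delta\omega,\qquad\|\mathcal R\|_M+\|\ell\|_{\mathcal D}\lesssim\delta^2.$$
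We solve the equations (14) one after the other and estimate $H(z)[v,\cdot]$ by Lemma 4.3 (2). Theorem 4.2 (1) and its transpose yield (11), and Theorem 4.2 (2), (3) yield (12).

The formula for the gradient follows from (4). At $u=\bar u$, it combines with (11) to give the first estimate in (13). Finally, $j_z''h^2=\gamma\|h\|_2^2+H(z)[w,w]$ with $w=\mathcal L(y)^{-1}Bh$. The remaining claims thus follow from Lemma 4.3 (2)–(4). □

**Proposition 5.3** *Let Assumption 3.1 hold and let $0<\rho\le\rho_0$. There is $\delta_*\in(0,1]$ with the following property. If $\delta\le\delta_*$ and $U$ satisfies (5), then QP($z,U$) has a minimizer, and every minimizer $(y^+,u)$ satisfies*
$$\|u-\bar u\|_2\lesssim\delta\omega,\qquad\|u-\bar u\|_2<\rho/2,\qquad u=\operatorname{Proj}_{U_{ad}}(-\gamma^{-1}B^*p^+).\tag{15}$$
*The hidden constant also depends on $\eta$. The number $\delta_*$ depends only on $\rho,\eta$ and the structural constants.*

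*Proof* A minimizer exists because $U$ is weakly compact and $j_z$ is weakly lower semicontinuous. Let $h=u-\bar u$. Since $\bar u\in U$, estimates (9) and (13) show
$$0\ge j_z(u)-j_z(\bar u)\ge\big(\tfrac\eta2-C\delta\big)\|h\|_2^2-C\delta\omega\|h\|_2.$$
For small $\delta_*$ this gives the first two claims. By (5), the sets $U$ and $U_{ad}$ then coincide in an $L^2$-neighbourhood of $u$. So the variational inequality for $j_z$ at $u$ holds on all of $U_{ad}$, which is the projection formula. □

## 6 Convergence of the SQP method

We measure the errors by
$$\delta_k:=\|y_k-\bar y\|_Y+\|p_k-\bar p\|_Y,\qquad\varepsilon_k:=\|y_k-\bar y\|_W+\|u_k-\bar u\|_2+\|p_k-\bar p\|_{\mathcal V},$$
the latter for $k\ge1$.

**Theorem 6.1** *Let Assumptions 2.1–2.3 and 3.1 hold, and let $0<\rho\le\rho_0$ with $\rho_0$ from Lemma 5.1. There are $r_{SQP},C>0$ such that the following is true for every $(y_0,p_0)\in X$ with $\delta_0\le r_{SQP}$ and all closed convex sets $U_k$ satisfying (5).*

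1. *The SQP method is well defined. For every choice of minimizers the localization is inactive, that is, $u_k=\operatorname{Proj}_{U_{ad}}(-\gamma^{-1}B^*p_k)$ for $k\ge1$, and*
$$\varepsilon_{k+1}\le C\delta_k\varepsilon_k,\qquad\delta_k+\varepsilon_k\le C\,2^{-(1+2/s)^k}\qquad(k\ge1).$$
2. *If in addition (B) holds, convergence is q-quadratic in $Y\times L^\infty(\Lambda)\times Y$:*
$$\delta_{k+1}+\|u_{k+1}-\bar u\|_\infty+\varepsilon_{k+1}\le C\delta_k^2\qquad(k\ge0).$$
3. *If $u_0\in U_{ad}$ and $\|u_0-\bar u\|_2$ is sufficiently small, one may take $(y_0,p_0)=z(u_0)$ and $U_k=U_{ad}\cap\mathbb B_\rho(u_k)$.*

*The numbers $r_{SQP}$, $C$ and the bound in statement 3 depend only on the structural constants, on $\eta,\epsilon,\rho$, and, in statement 2, on $C_B$.*

*Proof* Let $\omega_k=\|y_k-\bar y\|_S$ and suppose that $\delta_k\le\delta_*$. By Proposition 5.3 the next iterate exists and satisfies the projection formula. Estimates (15), (11), (12) and (8) give
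$$\omega_{k+1}\lesssim\varepsilon_{k+1}\lesssim\delta_k\omega_k,\qquad\delta_{k+1}\lesssim\delta_k^2+(\delta_k\omega_k)^{2/s}.\tag{16}$$
Set $m_k=\delta_k+\omega_k^{2/s}$. Since $\delta_k\le1$ and $s>2$, both $\delta_k^2$ and $(\delta_k\omega_k)^{2/s}$ are at most $m_k^{1+2/s}$. Hence there is $C_1\ge1$ with
$$m_{k+1}+\varepsilon_{k+1}\le C_1m_k^{1+2/s}.$$
We have $m_0\lesssim\delta_0^{2/s}$, so we can choose $r_{SQP}$ such that $\mu:=C_1^{s/2}m_0\le\min\{\frac12,\delta_*\}$. Induction shows that all iterates exist and that $C_1^{s/2}m_k\le\mu^{(1+2/s)^k}$. In particular, $\delta_k\le\delta_*$ for all $k$. Together with (16), this proves statement 1.

Now assume (B) and let $h=u_{k+1}-\bar u$. The projection formulas for $u_{k+1}$ and $\bar u$ give $|h|\le\gamma^{-1}|B^*(p_{k+1}-\bar p)|$ almost everywhere. By (B), (12) and Young's inequality,
$$\|h\|_\infty\le C\big(\|h\|_2^{2/s}\|h\|_\infty^{1-2/s}+\delta_k^2\big)\le\tfrac12\|h\|_\infty+C'\big(\|h\|_2+\delta_k^2\big).$$
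The left-hand side is finite, and $\|h\|_2\le\varepsilon_{k+1}\lesssim\delta_k^2$ by (16). Thus $\|h\|_\infty\lesssim\delta_k^2$, and (12) yields $\delta_{k+1}\lesssim\delta_k^2$. This is statement 2.

For statement 3, Proposition 4.4 and (8) give $\delta_0\lesssim\|u_0-\bar u\|_2^{2/s}$. The set $U_{ad}\cap\mathbb B_\rho(u_k)$ satisfies (5) whenever $\|u_k-\bar u\|_2\le\rho/2$. By (15), this property passes from $u_k$ to $u_{k+1}$. □

It is not necessary to solve the nonconvex subproblems to global optimality. We call $u\in U$ *stationary* if $j_z'(u)(\tilde u-u)\ge0$ for all $\tilde u\in U$.

**Corollary 6.2** *Let the assumptions of Theorem 6.1 hold, and let also $\rho\le\rho_1$. Then its statements remain true if $u_{k+1}$ is any stationary point of QP($z_k,U_k$). The constants now depend on $\eta_1$ as well.*

*Proof* Choosing $\tilde u=\bar u$ and using (10) and (13), we obtain
$$0\ge j_z'(\bar u)h+j_z''h^2\ge(\eta_1-C\delta)\|h\|_2^2-C\delta\omega\|h\|_2.$$
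This gives (15), and the rest of the proof is unchanged. □

**Remark 6.3** We do not claim that the iterates are unique. The estimates hold for every possible sequence.

## 7 Regularity for the linearized equations

This section proves Theorem 4.2. From Sect. 4 we use only Lemma 4.1 and its consequences (6), (7).

Let $A$ be measurable and satisfy (1). By Lions' theorem, $G:=\mathcal L_{A,0}^{-1}:\mathcal V^*\to W_0$ exists and has norm $\lesssim1$. Its adjoint $G^*$ maps $W_0^*$ to $\mathcal V$. On $\mathcal V^*$ it is the solution operator of the backward equation with matrix $A^T$ and zero terminal value. Let $\|v\|_E:=\|v\|_{L^\infty(I,L^2)}+\|\nabla v\|_2$.

We rely on the interior De Giorgi–Nash–Moser theorem (Ladyženskaja et al. 1968, Chap. III, Theorems 8.1 and 10.1) in the following form. Let $Z_R=(t-R^2,t+R^2)\times\{|x'-x|<R\}$, and let $v\in L^\infty(L^2)\cap L^2(H^1)$ be a weak solution of $\partial_tv=\operatorname{div}(A\nabla v)$ in $Z_R$. Then
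$$\sup_{Z_{R/2}}|v|+(R/r)^{\alpha_0}\operatorname*{osc}_{Z_r}v\le CR^{-d/2}\|v\|_{L^\infty(L^2)}\qquad(0<r\le R/2).\tag{17}$$
Here $C$ and $\alpha_0\in(0,1)$ depend only on $d$ and the ellipticity bounds.

**Lemma 7.1** *There are $R_0\in(0,1]$ and $\alpha_0\in(0,1)$, depending only on $\Omega,\Gamma_N,a_\bullet,a^\bullet$, with the following property. If $v=G[g,F]$ with square integrable $g,F$ vanishing on $Q_R(\zeta)$, $R\le R_0$, then for all $r>0$*
$$\|v\|_{L^2(Q_r(\zeta))}\lesssim r\,(r/R)^{d/2}\|v\|_E,\qquad\|\nabla v\|_{L^2(Q_r(\zeta))}\lesssim(r/R)^{d/2+\alpha_0}\|v\|_E.$$

*Proof* For any fixed $c>0$, both estimates are trivial if $r\ge cR$. So we may assume that $r/R$ is small. Extend $A$ by $a_\bullet\mathrm{Id}$ outside $I$. Extend $v$ by zero to $t<0$ and by the solution of the homogeneous equation to $t>T$. This does not increase $\sup_t\|v(t)\|_{L^2(\Omega)}$.

Let $\zeta=(t,x)$. If the ball of radius $R$ around $x$ lies in $\Omega$, then (17) applies and gives the first estimate. Caccioppoli's inequality for $v-v(\zeta)$ reads
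$$\|\nabla v\|_{L^2(Z_r)}\lesssim r^{d/2}\operatorname*{osc}_{Z_{2r}}v$$
and gives the second one.

Otherwise, for small $R_0$, the closed ball lies in one of finitely many charts. We reduce to the interior case by reflection, in the spirit of Haller-Dintelmann et al. (2009). In the third case of Assumption 2.1, compose the chart with the map that halves the polar angle in the $(x_1,x_d)$-plane. This map is bi-Lipschitz with constant Jacobian from $\{x_d\ge0\}$ onto $\{x_1\ge0,\ x_d\ge0\}$. It turns the Neumann part into the face $x_d=0$ and the Dirichlet part into the face $x_1=0$.

In all three cases the Jacobian is constant. The transformed function thus solves an equation of the same form in a half or quarter space, with one type of boundary condition on each face. Reflect it evenly across Neumann faces and oddly across Dirichlet faces, and conjugate the matrix with the corresponding reflections.

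The result is a weak solution in a full cylinder of radius comparable to $R$ around the image of $\zeta$. Indeed, only the component of a test function with the same parities contributes. This component vanishes on the Dirichlet face, so its pull-back is an admissible test function for $v$. The new ellipticity bounds depend only on (1) and the charts. Apply the interior argument and transform back. □

**Proposition 7.2** *Let $0<\beta<\alpha_0$, $g\in N^\beta$, $F\in M^\beta$ and $D:=\|g\|_{N^\beta}+\|F\|_{M^\beta}$. Then $\|G^*[g,F]\|_{Y^\beta}\lesssim D$. If also $g\in L^2(Q)$, then $\|G[g,F]\|_{Y^\beta}\lesssim D$.*

*Proof* Let first $g\in L^2(Q)$ and $v=G[g,F]$.

*Step 1: Energy estimates.* We claim that $\|v\|_E\lesssim D$, and that
$$\|v\|_E\lesssim R^{d/2+\beta}D\qquad\text{if }g,F\text{ vanish outside }Q_R(\zeta),\ R\le1.\tag{18}$$
Given $\tau\in(0,T]$, $\varphi\in L^2(\Omega)$ and $f\in\mathcal V^*$, let $w$ solve the backward equation on $(0,\tau)$ with right-hand side $f$ and $w(\tau)=\varphi$. Continue $w$ to $(\tau,T)$ by the heat equation. Then $\|w\|_W\lesssim\|\varphi\|_{L^2(\Omega)}+\|f\|_{\mathcal V^*}$ uniformly in $\tau$, and
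$$(v(\tau),\varphi)_{L^2(\Omega)}+\int_0^\tau\langle f,v\rangle\,dt=\int_0^\tau\!\!\int_\Omega(gw+F\cdot\nabla w).$$
By (6), the right-hand side is $\lesssim D\|w\|_W$. In the situation of (18) we have $\|F\|_2\le R^{d/2+\beta}D$ and $\|g\|_1\le R^{d+\beta}D$. The last part of Lemma 4.1 then gives
$$\int_Q|gw|\le\|g\|_1^{1/2}\big\||g|^{1/2}w\big\|_2\lesssim R^{d/2+\beta}D\|w\|_W.$$
Taking suprema over $\tau,\varphi,f$ proves the claim.

*Step 2: Dyadic decomposition.* Fix $\zeta\in Q$ and set $R_i=2^{-i}R_0$. Let $\chi_0$ be the indicator function of $Q\setminus Q_{R_1}(\zeta)$, and let $\chi_i$, $i\ge1$, be that of $Q_{R_i}(\zeta)\setminus Q_{R_{i+1}}(\zeta)$. Then $v=\sum_iv_i$ in $W_0$, where $v_i=G[\chi_ig,\chi_iF]$.

Step 1 gives $\|v_i\|_E\lesssim R_i^{d/2+\beta}D$, and Lemma 7.1 applies to $v_i$ with $R=R_{i+1}$. For all $r>0$ we obtain
$$r^{-d/2-1}\|v\|_{L^2(Q_r(\zeta))}\lesssim D\sum_iR_i^\beta\lesssim D$$
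and, since $\beta<\alpha_0$,
$$\|\nabla v\|_{L^2(Q_r(\zeta))}\lesssim D\sum_i\min\big\{1,(r/R_i)^{d/2+\alpha_0}\big\}R_i^{d/2+\beta}\lesssim r^{d/2+\beta}D.$$
By Lebesgue's differentiation theorem the first bound implies $\|v\|_\infty\lesssim D$. This proves the assertion for $G$.

*Step 3: The adjoint.* For $g\in L^2(Q)$, the assertion for $G^*$ follows by reversing time. In general, let $g_n=g\mathbf 1_{\{|g|\le n\}}$. By (6), $[g_n,F]\to[g,F]$ in $W_0^*$. Hence $G^*[g_n,F]\to G^*[g,F]$ in $\mathcal V$, and the bound passes to the limit. □

*Proof of Theorem 4.2* Divide $I$ into $n$ consecutive intervals $I_1,\dots,I_n$ of length $R^2=T/n$, and let $b_i=\mathbf 1_{I_i}b$. For $r\ge R$, the set $(I_i\times\Omega)\cap Q_r(\zeta)$ is covered by $\lesssim(r/R)^d$ sets $Q_R(\zeta')$. Therefore
$$\|b_i\|_{L^2(Q_r(\zeta))}\lesssim r^{d/2}\min\{r,R\}^\alpha\|b\|_M\qquad\text{for all }r>0,$$
and consequently $\|b_i\|_{M^{\alpha/2}}\lesssim R^{\alpha/2}\|b\|_M$. Define
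$$K_iv:=G[0,vb_i],\qquad K_i'p:=G^*[b_i\cdot\nabla p,0].$$
We use in turn Lemma 4.1 with $g=|b_i|^2$, Proposition 7.2 with $\beta=\alpha/2$, and Proposition 7.2 with $\beta=\alpha$ together with (2). This yields
$$\|K_iv\|_W\lesssim\|b_i\|_{M^{\alpha/2}}\|v\|_W,\qquad\|K_iv\|_\infty\lesssim\|b_i\|_{M^{\alpha/2}}\|v\|_\infty,\qquad\|K_i'p\|_Y\lesssim\|b_i\|_{M^{\alpha/2}}\|p\|_Y.$$
Fix $n$, depending only on the structural constants and the bound for $\|b\|_M$, such that each $K_i$ has norm at most $\frac12$ on $W_0$ and on $W_0\cap L^\infty(Q)$, and each $K_i'$ has norm at most $\frac12$ on $Y$.

The function $K_iv$ vanishes before $I_i$. The function $K_i'p$ vanishes after $I_i$, as the truncation in Step 3 above shows. Thus $K_iK_l=0$ and $K_l'K_i'=0$ for $i<l$, and
$$\begin{aligned}G\mathcal L&=\mathrm{Id}+\textstyle\sum_iK_i=(\mathrm{Id}+K_1)\cdots(\mathrm{Id}+K_n)&&\text{on }W_0,\\ G^*\mathcal L^*&=\mathrm{Id}+\textstyle\sum_iK_i'=(\mathrm{Id}+K_n')\cdots(\mathrm{Id}+K_1')&&\text{on }Y.\end{aligned}$$
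Each factor is invertible by a Neumann series. So $G\mathcal L$ is invertible on $W_0$ and on $W_0\cap L^\infty(Q)$, and $G^*\mathcal L^*$ is invertible on $Y$. The inverses have norm at most $2^n$. This proves statement 1. Since $G^*$ is injective and maps $\mathcal D$ boundedly into $Y$, statement 3 follows as well.

For statement 2, the Hahn–Banach theorem provides a representation $Bh=[g,\tilde F]$ in which $g$ and $\tilde F$ have $L^s(I,L^q)$-norm $\lesssim\|h\|_s$. Let $f=Bh+[0,F]$. By (3) and Proposition 7.2,
$$\|Gf\|_W+\|Gf\|_Y\lesssim\|h\|_s+\|F\|_M.$$
Hence $v=\mathcal L^{-1}f=(G\mathcal L)^{-1}Gf$ obeys the same bound in $L^\infty(Q)$. Another application of Proposition 7.2, now to $v=Gf-G[0,vb]$, bounds $v$ in $Y$. □

## 8 Examples

### 8.1 An optimal state outside $W^{1,3}$

We adapt the example of Meyers (1963). Let $\Omega=(-1,1)^3$ and $\Gamma_N=\emptyset$, and use cylindrical coordinates $(\varrho,\vartheta,x_3)$. Let $\mu(x)$ have the eigenvalues $1,\frac19,1$ in the radial, angular and axial directions. Then $\varrho^{1/3}\cos\vartheta$ is a weak solution of $\operatorname{div}(\mu\nabla\,\cdot)=0$.

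Choose a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[\frac12,\infty)$, and set
$$\psi=\chi(\varrho)\chi(|x_3|)\varrho^{1/3}\cos\vartheta.$$
Then $\psi\in H_0^1(\Omega)$, and both $\psi$ and $f:=-\operatorname{div}(\mu\nabla\psi)$ are bounded. However, $\psi\notin W^{1,3}(\Omega)$. So the isomorphism assumption fails for every $q>3$.

Let $a=\xi(y)\mu$ with smooth $\xi$ bounded between positive constants, and let $\Xi(y)=\int_0^y\xi$. With distributed control and $y_{\rm in}=0$, the function $\bar y=\Xi^{-1}(t\psi)$ is the state of the bounded control $\bar u=\psi/\xi(\bar y)+tf$. Take $y_d=\bar y$. Let $[u_a,u_b]=[\bar u,\bar u+1]$ where $\bar u\ge0$, and $[u_a,u_b]=[\bar u-1,\bar u]$ elsewhere. For all $u\in U_{ad}$,
$$j(u)\ge\tfrac\gamma2\|u\|_2^2\ge j(\bar u)+\tfrac\gamma2\|u-\bar u\|_2^2.$$
Theorem 6.1 therefore gives quadratic convergence, although $\bar y(t)\notin W^{1,3}(\Omega)$ for every $t>0$.

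### 8.2 Oscillating coefficients

Let $\bar u$ satisfy (FON). Lemma 4.3 (2) with $\tilde z=(\bar y,0)$ and Theorem 4.2 give
$$j''(\bar u)h^2\ge\big(\gamma-C\|\bar y-y_d\|_N\big)\|h\|_2^2,$$
where $C$ depends only on the structural constants. If $\|\bar y-y_d\|_N\le\gamma/(2C)$, Proposition 4.5 yields Assumption 3.1 with $\eta=\gamma/8$ and an $\epsilon$ that again depends only on these constants.

Now consider coefficients $a(t/\kappa^2,x/\kappa,y)$, $\kappa>0$, where $a$ satisfies the bounds of Assumption 2.2 on $\mathbb R^{1+d}\times\mathbb R$ and the other data are fixed. At all stationary controls whose residual satisfies the above bound, Theorem 6.1 holds with a radius and a convergence constant independent of the scale $\kappa$.
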